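# Exact Distributed Feedback Optimization of Stable Linear Systems with Nonsmooth Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback distributed gradient descent steers a stable linear multi-agent system, subject to an unknown constant disturbance, to a neighborhood of its optimal steady state. It needs smooth costs, a global measurement, and a stepsize tuned to the costs and the network. We construct a time-invariant distributed controller that uses local measurements and proximal steps, and that converges to an exact optimizer. If the agents know the steady-state gain $G(1)$ and the first moment $G'(1)$ of the plant, one stepsize works for all connected undirected graphs and all closed convex costs that admit Lagrange multipliers. Hard input and output constraints are included. If the costs are smooth, or strongly convex in the local inputs, the gain $G(1)$ and a small enough stepsize suffice. Convergence is geometric for smooth costs whose steady-state objective is restricted strongly convex, and for piecewise linear-quadratic costs. Conversely, consider linear controllers that evaluate each proximal map once per step. When the disturbance can shift the output in every direction, no such controller handles all convex costs on two plants that differ in $G(1)$ or in $G'(1)$.

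## I. Introduction

The best operating point of a networked system usually depends on disturbances that nobody measures. Feedback optimization deals with this by running an optimization method in closed loop with the plant, so that measurements replace the missing data [2]. The resulting controllers are time-invariant, and hence respond to a change in the disturbance whenever it occurs. They also need little model information, typically the steady-state gain and a bound on how slow the plant is.

Mehrnoosh and Bianchin [1] carried distributed gradient descent [3] over to this setting. For their F-DGD controller, with smooth convex costs and a restricted strong convexity condition, they state geometric convergence up to an error $O(\eta/(1-\beta))$. Here $\eta$ is the stepsize and $1-\beta$ is the spectral gap of the network. Every agent measures the whole output, and the bound on $\eta$ involves the mixing matrix and vanishes as the smoothness constant grows. They list exact convergence, local measurements, and constraints as open directions.

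Other distributed schemes treat static plants [4], [5], or decoupled agents with smooth aggregative costs [6]. In the centralized setting, nonsmooth terms and output constraints are handled in [7], [8] under strong convexity, and in [9] under strong regularity of the optimality conditions. Timescale bounds based on operator theory are derived in [10]. Timescale separation can be avoided through a condition linking the cost and the plant [11], or through an estimator built on a dynamic model [12]. To our knowledge, no earlier result covers all convex costs with one constant gain and without a dynamic model, even for a single agent.

We make three contributions.

1. We give a time-invariant distributed controller with local measurements that converges exactly for arbitrary closed convex costs admitting multipliers (Theorem 4.1). It uses $G(1)$ and $G'(1)$, and its stepsize depends on neither the costs nor the graph. For smooth costs, or costs that are strongly convex in the local inputs, $G'(1)$ can be dropped in exchange for a cost-dependent stepsize.
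2. We prove geometric convergence with no residual error (Theorem 4.4). This holds for smooth costs with a restricted strongly convex steady-state objective, and for piecewise linear-quadratic costs. For disjoint sensors, it also holds at almost every disturbance when each cost involves only local variables and is strongly convex in the local input.
3. We show that $G(1)$ and $G'(1)$ are exactly the model information required by a cost-independent linear controller that evaluates each proximal map once per step (Theorem 4.5 and Corollary 4.6). This assumes that the disturbance gain has full row rank.

Several ingredients are borrowed. The optimizer is the primal-dual method of Chambolle and Pock [13], in the relaxed proximal-point form of [14], [15], with edge multipliers and local stepsizes as in [16]. Subtracting a model response from the measurement comes from internal model control [17]. Its closest use in feedback optimization is [12]. Our descent estimate adapts an identity from the hybrid proximal extragradient method [18], and passing from an error bound to a linear rate is standard [16]. What is new is the closed-loop analysis based on two moments of the plant, together with the converse.

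Section II states the problem and Section III the controller. Section IV contains the results and their proofs. Section V works out an example, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For $P\succ0$, $\langle a,b\rangle_P:=a^{\mathsf T}Pb$, with norm $\|\cdot\|_P$. For a stable transfer function, $\|F\|_\infty:=\max_{|z|=1}\|F(z)\|$. The $j$-th entry of a vector is $[\cdot]_j$, and $\mathbf e_j$ is the $j$-th unit vector. Finally, $\operatorname{prox}_{\Phi}(a):=\arg\min_\pi\{\Phi(\pi)+\frac12\|\pi-a\|^2\}$.

## II. Problem Setting

### A. System to control

We consider $N$ coupled subsystems, written jointly as

$$x^{k+1}=Ax^k+Bu^k+Eq,\qquad y^k=Cx^k+Du^k. \tag{1}$$

Agent $i$ sets the block $u_i^k$ of $u^k\in\mathbb R^m$. The disturbance $q$ is constant and unknown.

Agent $i$ measures a subvector $y_i^k=R_iy^k$ of $y^k\in\mathbb R^p$. Subvectors may overlap, and each entry of $y^k$ is measured by some agent. Let $R$ be the vertical stack of the selection matrices $R_i$. The model of [1] is the case $R_i=I$.

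**Assumption 1 (Stability).** All eigenvalues of $A$ lie in the open unit disc. □

Let $G(z):=C(zI-A)^{-1}B+D$ and $H(z):=C(zI-A)^{-1}E$, and put

$$G:=G(1),\qquad H:=H(1),\qquad G':=G'(1)=-C(I-A)^{-2}B .$$

We also write $G_i:=R_iG$, $d_i:=R_iHq$, and $d:=RHq$. The speed of the plant enters through

$$\tau:=\max\big\{\|(z-1)\Theta\|_\infty,\ \|\Theta\|_\infty^{1/2}\big\},\qquad \Theta(z):=RCA(I-A)^{-2}(zI-A)^{-1}B. \tag{2}$$

**Remark 1 (Meaning of $G'$ and $\tau$).** The step response of (1) at time $k$ differs from its limit $G$ by $-CA^k(I-A)^{-1}B$. These differences sum to $G'$, so the experiment that identifies $G$ also identifies $G'$. The number $\tau$ plays the role of a time constant. For one agent and $G(z)=(1-a)/(z-a)$ with $0\le a<1$, we have $\tau\le 1/(1-a)$. □

### B. Distributed structure of the controller

The agents exchange messages once per step over an undirected graph $\mathcal G$.

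**Assumption 2 (Connectivity).** Any two agents are joined by a path in $\mathcal G$. □

Each edge carries a weight $w_{ij}=w_{ji}>0$, with $\sum_{j\ne i}w_{ij}\le1$ for all $i$. Metropolis weights are one choice. For $v=(v_1,\dots,v_N)\in\mathbb R^{Nm}$, define

$$(\mathcal Dv)_{ij}:=\sqrt{w_{ij}}\,(v_i-v_j)\quad\text{for each edge with } i<j .$$

Then $\|\mathcal Dv\|^2\le2\|v\|^2$. By Assumption 2, the kernel of $\mathcal D$ consists of the vectors with equal blocks, and the range of $\mathcal D^{\mathsf T}$ consists of the vectors whose blocks sum to zero.

Fix an integer $\ell$ that is at least the diameter of $\mathcal G$. For each $j\neq i$, agent $i$ knows its distance to $j$ and one neighbor on a shortest path to $j$.

### C. Control objectives as an optimization problem

The goal is to drive the input to a solution of

$$\underset{u\in\mathbb R^m}{\text{minimize}}\quad f(u):=\sum_{i=1}^N\Phi_i(u,\,G_iu+d_i), \tag{3}$$

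where only agent $i$ knows $\Phi_i$. The costs may take the value $+\infty$, which encodes constraints on inputs and outputs. Let $\Pi_i^{\mathsf T}:=[\,I\ \ G_i^{\mathsf T}\,]$.

**Assumption 3 (Convexity and existence of multipliers).** Each $\Phi_i$ is proper, closed, and convex. There exist $u^*$ and $\lambda_1^*,\dots,\lambda_N^*$ such that

$$\lambda_i^*\in\partial\Phi_i(u^*,G_iu^*+d_i),\qquad \sum_{i=1}^N\Pi_i^{\mathsf T}\lambda_i^*=0. \tag{4}$$

□

Every $u^*$ satisfying (4) solves (3). For finite-valued costs, such as those of [1], condition (4) asks only that (3) have a solution. We denote the optimal set by $\mathcal U^*$ and the optimal value by $f^*$.

## III. Design of the F-DPS Method

The controller has two parts: a disturbance estimator and an optimizer.

For the estimator, the agents relay the applied inputs along shortest paths. At time $k$, agent $i$ holds $u_j^{k-\operatorname{dist}(i,j)}$ for every $j$, having copied it from its neighbor in the direction of $j$. By buffering these values, it knows $u^{k-\ell}$ and $u^{k-\ell-1}$. It delays its own measurement by the same amount and forms

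$$\hat d_i^k=y_i^{k-\ell}-G_iu^{k-\ell}-\hat G_i'\,(u^{k-\ell}-u^{k-\ell-1}). \tag{5}$$

Here $\hat G_i'$ is the agent's value for $R_iG'$, and $\hat G'_i=0$ is allowed. We denote by $K$ the vertical stack of the mismatches $R_iG'-\hat G_i'$.

For the optimizer, agent $i$ keeps a copy $v_i\in\mathbb R^m$ of the input and a multiplier $\lambda_i=(\lambda_i^u,\lambda_i^y)$, partitioned like the arguments of $\Phi_i$. One endpoint of each edge keeps a multiplier $\mu_{ij}\in\mathbb R^m$. With $\zeta:=(v,\lambda,\mu)$ and $t_i:=1/(12+4\|G_i\|^2)$, the update is

$$
\begin{aligned}
a_i^k&=\lambda_i^k+(v_i^k,\ G_iv_i^k+\hat d_i^k),\\
\pi_i^k&=\operatorname{prox}_{\Phi_i}(a_i^k),\qquad \hat\lambda_i^k=a_i^k-\pi_i^k,\\
\hat\mu^k&=\mu^k+\mathcal Dv^k,\\
\hat v_i^k&=v_i^k-t_i\Big(\Pi_i^{\mathsf T}(2\hat\lambda_i^k-\lambda_i^k)+\big(\mathcal D^{\mathsf T}(2\hat\mu^k-\mu^k)\big)_i\Big),\\
\zeta^{k+1}&=\zeta^k+\eta\,(\hat\zeta^k-\zeta^k),
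\end{aligned}\tag{6}
$$

where $\hat\zeta:=(\hat v,\hat\lambda,\hat\mu)$. As in [1], agent $i$ applies the $i$-th block of its own copy. We write this as $u^k=Sv^k$, where $\|S\|\le1$. We refer to (5)–(6) as *Feedback Distributed Proximal Splitting* (F-DPS).

The reason for the last term in (5) is as follows. Without smoothness or strong convexity, the optimizer dissipates only a quantity that is quadratic in its increments. If $K\ne0$, the estimation error is linear in those increments, and it can outweigh the dissipation. If $K=0$, the error is a second difference of the input, and summation by parts makes its effect quadratic too. The network enters the error only as a pure delay.

**Remark 2 (Comparison with F-DGD).** Agent $i$ needs only its own measurements and the corresponding rows of the model. It sends at most $3m$ numbers to each neighbor per step. In return, it evaluates a proximal map instead of a gradient, and it stores multipliers, a routing table, and buffers of length $O(\ell)$. □

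## IV. Convergence Analysis and Error Bounds

### A. Asymptotic convergence

**Theorem 4.1 (Exact convergence).** Let Assumptions 1–3 hold, and let

$$0<\eta\le1,\qquad \eta\tau\le\tfrac15 .$$

Suppose that one of the following conditions holds.

- **(C1)** $K=0$.
- **(C2)** Each $\Phi_i$ is the sum of a convex function with $L$-Lipschitz gradient and a proper closed convex function of $u$ alone. Moreover, $\eta\|K\|\le\sqrt\kappa/5$ with $\kappa:=\min\{1/L,1/8\}$.
- **(C3)** For some $\nu>0$, each $\Phi_i-\frac\nu2\|u_i\|^2$ is convex. Moreover, $\eta\|K\|\le\sqrt\kappa/5$ with $\kappa:=\min\{\nu,1/8\}$.

Then, from every initial condition, the state of the closed loop (1), (5), (6) converges. There is $u^*\in\mathcal U^*$ such that

$$u^k\to u^*,\qquad v_i^k\to u^*\ \text{ for all } i,\qquad x^k\to x^*:=(I-A)^{-1}(Bu^*+Eq).$$

*Proof.* We consider $k\ge\ell+1$, so that the initial contents of the buffers play no role in (5). Under (C1), set $\kappa:=1/8$. Write $r^k:=\hat\zeta^k-\zeta^k$ and $e^k:=\hat d^k-d$. The proof has four steps.

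*1) The optimizer as a perturbed proximal step.* Let $\Pi:=\operatorname{diag}(\Pi_1,\dots,\Pi_N)$, $\omega:=(\lambda,\mu)$, and $\mathcal Kv:=(\Pi v,\mathcal Dv)$. Define a set-valued map by

$$\mathcal A(\zeta):=\Big\{\big(\mathcal K^{\mathsf T}\omega,\ \ (\pi_i-(v_i,G_iv_i+d_i))_{i=1}^N,\ \ -\mathcal Dv\big)\ :\ \lambda_i\in\partial\Phi_i(\pi_i)\ \ \forall i\Big\}. \tag{7}$$

Its graph is closed. A point $\zeta^*$ belongs to $\mathcal Z:=\mathcal A^{-1}(0)$ exactly when all $v_i^*$ equal one vector $u^*$, the pair $(u^*,\lambda^*)$ satisfies (4), and $\mathcal D^{\mathsf T}\mu^*=-\Pi^{\mathsf T}\lambda^*$. By Assumptions 2 and 3, $\mathcal Z\ne\emptyset$.

Let

$$P:=\begin{bmatrix}\operatorname{diag}(t_i^{-1}I)&\mathcal K^{\mathsf T}\\ \mathcal K&I\end{bmatrix}.$$

We have $\|\mathcal Kv\|^2\le\frac14\sum_it_i^{-1}\|v_i\|^2$ and $2|\langle\mathcal Kv,\omega\rangle|\le2\|\mathcal Kv\|^2+\frac12\|\omega\|^2$. Therefore

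$$\|\zeta\|_P^2\ge6\|v\|^2+\tfrac12\|\omega\|^2. \tag{8}$$

Define the linear map $\mathcal J$ by $\langle\mathcal Je,\zeta\rangle_P=\langle e,\lambda^y\rangle$ for all $\zeta$, where $\lambda^y:=(\lambda_i^y)_i$. By (8), $\|\mathcal Je\|_P^2\le2\|e\|^2$.

Since $\hat\lambda_i^k\in\partial\Phi_i(\pi_i^k)$, rearranging (6) block by block gives

$$P(\mathcal Je^k-r^k)\in\mathcal A(\hat\zeta^k), \tag{9}$$

with $\pi=\pi^k$ in (7). Fix $\zeta^*\in\mathcal Z$, and let $\pi_i^*:=(u^*,G_iu^*+d_i)$. The linear part of $\mathcal A$ is skew-symmetric, so

$$g^k:=\langle\mathcal Je^k-r^k,\ \hat\zeta^k-\zeta^*\rangle_P=\langle\hat\lambda^k-\lambda^*,\ \pi^k-\pi^*\rangle\ \ge0. \tag{10}$$

*2) A storage function for the estimation error.* Let $\delta^k:=u^k-u^{k-1}$ and $\tilde x^k:=x^k-(I-A)^{-1}(Bu^k+Eq)$. From (1),

$$\tilde x^{k}=A\tilde x^{k-1}-(I-A)^{-1}B\delta^{k},\qquad y^k=Gu^k+Hq+C\tilde x^k. \tag{11}$$

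Multiply the first equation by $C(I-A)^{-1}$ and use $(I-A)^{-1}=I+(I-A)^{-1}A$. This yields

$$C\tilde x^k=G'\delta^k-C(I-A)^{-1}A\,(\tilde x^k-\tilde x^{k-1}).$$

Substituting into (5), we obtain

$$e^k=\theta^{k+1}-\theta^k+b^k,\qquad \theta^k:=-RC(I-A)^{-1}A\tilde x^{k-\ell-1},\qquad b^k:=K\delta^{k-\ell}. \tag{12}$$

The vector $\chi^k:=(\tilde x^k,\dots,\tilde x^{k-\ell-1},\delta^k,\dots,\delta^{k-\ell})$ is the state of a stable linear system with input $\delta^{k+1}$. The signals $\theta^k$, $\theta^{k+1}-\theta^k$, and $b^k$ are linear in $\chi^k$. Up to powers of $z$, their transfer functions are $\Theta$, $(z-1)\Theta$, and $K$. Hence the output

$$o^k:=\big(\sqrt8\,(\theta^{k+1}-\theta^k),\ \ \sqrt{12}\,\eta\,\theta^k,\ \ \kappa^{-1/2}b^k\big)$$

has squared $\mathcal H_\infty$ gain at most

$$8\tau^2+12\eta^2\tau^4+\frac{\|K\|^2}{\kappa}\le\frac1{\eta^2}\Big(\frac8{25}+\frac{12}{625}+\frac1{25}\Big)<\frac3{4\eta^2}.$$

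The strict bounded real lemma [20] states that a stable system with gain below $\gamma$ admits $\Sigma\succ0$ and $c_0>0$ such that each increment of $\|\chi\|_\Sigma^2$ is at most $\gamma^2\|\text{input}\|^2-\|\text{output}\|^2-c_0\|\chi\|^2$. By (6) and (8), $\|\delta^{k+1}\|^2\le\eta^2\|r^k\|_P^2/6$. Consequently,

$$\|\chi^{k+1}\|_\Sigma^2-\|\chi^k\|_\Sigma^2\le\tfrac18\|r^k\|_P^2-\|o^k\|^2-c_0\|\chi^k\|^2. \tag{13}$$

*3) Change of variables.* Let $\varphi^k$ be a sequence, chosen below, and set

$$\tilde\zeta^k:=\zeta^k-\eta\mathcal J\varphi^k,\qquad W^k:=\eta^{-1}\|\tilde\zeta^k-\zeta^*\|_P^2 .$$

Put $\Delta\varphi^k:=\varphi^{k+1}-\varphi^k$, $s:=r^k-\mathcal J\Delta\varphi^k$, and $n:=r^k+\eta\mathcal J\varphi^k$. Then $\tilde\zeta^{k+1}=\tilde\zeta^k+\eta s$ and $\hat\zeta^k=\tilde\zeta^k+n$. Since $\eta\le1$,

$$
\begin{aligned}
W^{k+1}-W^k&=2\langle s,\hat\zeta^k-\zeta^*\rangle_P-2\langle s,n\rangle_P+\eta\|s\|_P^2\\
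&\le2\langle s,\hat\zeta^k-\zeta^*\rangle_P+\|s-n\|_P^2-\|n\|_P^2 .
\end{aligned}
$$

The bound on $\mathcal J$ gives

$$\|s-n\|_P^2\le4\|\Delta\varphi^k\|^2+4\eta^2\|\varphi^k\|^2,\qquad \|n\|_P^2\ge\tfrac12\|r^k\|_P^2-2\eta^2\|\varphi^k\|^2 .$$

Using (10), we arrive at

$$
\begin{aligned}
W^{k+1}-W^k\le{}&-2g^k+2\langle e^k-\Delta\varphi^k,\ (\hat\lambda^k-\lambda^*)^y\rangle-\tfrac12\|r^k\|_P^2\\
&+4\|\Delta\varphi^k\|^2+6\eta^2\|\varphi^k\|^2 .
\end{aligned}\tag{14}
$$

Under (C1) or (C2), choose $\varphi^k:=\theta^k$ and $Q^k:=0$. Then $e^k-\Delta\varphi^k=b^k$. Under (C1), $b^k=0$. Under (C2), cocoercivity of the smooth parts and monotonicity of the remaining parts give $g^k\ge\kappa\|(\hat\lambda^k-\lambda^*)^y\|^2$. In both cases, the first two terms on the right of (14) sum to at most $-g^k+\kappa^{-1}\|b^k\|^2$. Thus

$$W^{k+1}-W^k\le-g^k-\tfrac12\|r^k\|_P^2+\|o^k\|^2 .$$

Under (C3), $f$ is strongly convex, so $u^*$ does not depend on the choice of $\zeta^*$. Choose

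$$\varphi^k:=\theta^k+K(u^{k-\ell-1}-u^*),\qquad Q^k:=\frac\kappa2\sum_{j=k-\ell-1}^{k-1}\|u^j-u^*\|^2 .$$

Now $\Delta\varphi^k=e^k$. Since $\kappa^{-1}\ge8$ and $12\eta^2\|K\|^2\le\kappa/2$,

$$4\|\Delta\varphi^k\|^2+6\eta^2\|\varphi^k\|^2\le\|o^k\|^2+\tfrac\kappa2\|u^{k-\ell-1}-u^*\|^2 .$$

By (6), the input part of $\pi^k$ is $v^k-(\hat\lambda^k-\lambda^k)^u$. Condition (C3), inequality (8), and $\kappa\le1/8$ then give

$$g^k\ge\kappa\|u^k-u^*-S(\hat\lambda^k-\lambda^k)^u\|^2\ge\tfrac\kappa2\|u^k-u^*\|^2-\tfrac14\|r^k\|_P^2 .$$

Applying this bound to one of the two copies of $g^k$ in (14), we get

$$W^{k+1}+Q^{k+1}-W^k-Q^k\le-g^k-\tfrac14\|r^k\|_P^2+\|o^k\|^2 .$$

*4) Combining the bounds.* Let $V^k(\zeta^*):=W^k+Q^k+\|\chi^k\|_\Sigma^2$. In all three cases, adding (13) shows that

$$V^{k+1}(\zeta^*)\le V^k(\zeta^*)-g^k-\tfrac18\|r^k\|_P^2-c_0\|\chi^k\|^2\qquad\text{for all }\zeta^*\in\mathcal Z. \tag{15}$$

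Hence $\tilde\zeta^k$ and $\varphi^k$ are bounded, and so is $\zeta^k$. Moreover, $r^k\to0$ and $\chi^k\to0$, which implies $e^k\to0$.

Let $\zeta^\infty$ be the limit of a subsequence of $\zeta^k$. By (9) and closedness of the graph, $\zeta^\infty\in\mathcal Z$. Along this subsequence $u^k\to Sv^\infty$, and so do $u^{k-1},\dots,u^{k-\ell-1}$, because $\delta^k\to0$. Therefore $\varphi^k$, $Q^k$, and $V^k(\zeta^\infty)$ tend to zero along the subsequence.

By (15), the whole sequence $V^k(\zeta^\infty)$ tends to zero. Thus $\varphi^k\to0$ and $\zeta^k\to\zeta^\infty$. Since $\tilde x^k\to0$, the plant state and the buffers converge as well. ∎

Under (C1), the admissible stepsizes are determined by $\tau$ alone. The setting of [1] falls under (C2) with $\hat G_i'=0$. There, Theorem 4.1 gives convergence to an optimizer, with a stepsize bound that does not involve the graph.

The next result describes the transient. Note that each $\pi_i^k$ lies in the domain of $\Phi_i$, so it satisfies the constraints of agent $i$.

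**Proposition 4.2 (Transient performance).** Under the hypotheses of Theorem 4.1, the following two series converge:

$$\sum_{k\ge0}\sum_{i=1}^N\|\pi_i^k-(u^k,y_i^k)\|^2,\qquad\quad \sum_{k\ge0}\Big(\sum_{i=1}^N\Phi_i(\pi_i^k)-f^*\Big).$$

*Proof.* By (6),

$$\pi_i^k=(v_i^k,\ G_iv_i^k+d_i+e_i^k)-(\hat\lambda_i^k-\lambda_i^k),\qquad \mathcal Dv^k=\hat\mu^k-\mu^k. \tag{16}$$

The second identity gives $v_i^k-u^k=O(\|r^k\|)$. With (11) and (12), the first then gives $\pi_i^k-(u^k,y_i^k)=O(\|r^k\|+\|\chi^k\|)$. This is square summable by (15).

For the second series, convexity gives

$$0\le\sum_i\Phi_i(\pi_i^k)-f^*-\langle\lambda^*,\pi^k-\pi^*\rangle\le g^k,$$

and $g^k$ is summable by (15). From (16) and $\Pi^{\mathsf T}\lambda^*=-\mathcal D^{\mathsf T}\mu^*$,

$$\langle\lambda^*,\pi^k-\pi^*\rangle=\langle(\lambda^*)^y,e^k\rangle-\eta^{-1}\langle\omega^*,\omega^{k+1}-\omega^k\rangle .$$

By (12) and Theorem 4.1, both terms are increments of convergent sequences. ∎

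Thus the squared constraint violations of the physical trajectory are summable. The average cost of the points $\pi^k$ over $T$ steps is $f^*+O(1/T)$.

### B. Control error bounds

We obtain a geometric rate in each of three situations.

- **(E1)** Each $\Phi_i$ has an $L$-Lipschitz gradient, and $f$ is restricted strongly convex. That is, for some $\nu_f>0$ and all $u$, $\langle\nabla f(u),u-\bar u\rangle\ge\nu_f\|u-\bar u\|^2$, where $\bar u$ is the projection of $u$ onto $\mathcal U^*$.
- **(E2)** Each $\Phi_i$ is piecewise linear-quadratic. That is, its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.
- **(E3)** The measured subvectors are disjoint. Each $\Phi_i$ depends only on $(u_i,y_i)$, and $\Phi_i-\frac\nu2\|u_i\|^2$ is convex for some $\nu>0$. The vector $d$ lies outside a Lebesgue-null subset of $\mathbb R^p$, specified in the proof below, which depends only on the costs and the matrices $G_i$.

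Case (E2) includes linear and quadratic programs. Case (E3) permits arbitrary closed convex local constraints. It is in the spirit of generic growth results such as [23], with the disturbance as the generic parameter.

**Lemma 4.3 (Error bound).** Let Assumptions 2–3 and one of (E1)–(E3) hold, and let $\zeta^\infty\in\mathcal Z$. There is a constant $c$ such that

$$\operatorname{dist}(\zeta,\mathcal Z)\le c\,\|\varepsilon\|\qquad\text{whenever }\varepsilon\in\mathcal A(\zeta), \tag{17}$$

provided that $\|\varepsilon\|$ and $\|\zeta-\zeta^\infty\|$ are small enough. Under (E1), no smallness is needed, and $c$ depends only on $L$, $\nu_f$, the $G_i$, and $\mathcal D$.

*Proof.* Under (E2), the graph of each $\partial\Phi_i$ is a finite union of polyhedra [21, Prop. 12.30]. The same is then true of $\mathcal A^{-1}$. By Robinson's theorem [22], such a map has the property that $\mathcal A^{-1}(\varepsilon)$ lies within distance $c\|\varepsilon\|$ of $\mathcal A^{-1}(0)$ for all small $\varepsilon$. This is (17).

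For the other cases, let $\pi$ realize $\varepsilon\in\mathcal A(\zeta)$ in (7), and let $\bar v$ be the average of the $v_i$. Reading the three blocks of (7) in reverse order gives

$$v_i-\bar v=O(\|\varepsilon\|),\qquad \pi_i=(\bar v,G_i\bar v+d_i)+O(\|\varepsilon\|),\qquad \sum_i\Pi_i^{\mathsf T}\lambda_i=O(\|\varepsilon\|). \tag{18}$$

It suffices to find a solution $(u^*,\lambda^*)$ of (4) within $O(\|\varepsilon\|)$ of $(\bar v,\lambda)$. Indeed, $\mathcal D^{\mathsf T}\mu+\Pi^{\mathsf T}\lambda^*$ is then $O(\|\varepsilon\|)$ and lies in the range of $\mathcal D^{\mathsf T}$. A correction of $\mu$ of size $O(\|\varepsilon\|)$ makes it vanish.

Under (E1), $\lambda_i=\nabla\Phi_i(\pi_i)$, so (18) gives $\nabla f(\bar v)=O(\|\varepsilon\|)$. Let $u^*$ be the projection of $\bar v$ onto $\mathcal U^*$, and let $\lambda_i^*:=\nabla\Phi_i(u^*,G_iu^*+d_i)$. Then $\|\bar v-u^*\|\le\|\nabla f(\bar v)\|/\nu_f$, and $\lambda-\lambda^*=O(\|\varepsilon\|)$ by Lipschitz continuity.

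Under (E3), reorder the outputs so that $R=I$, and take $(u^*,\lambda^*)$ from $\zeta^\infty$. Define

$$\Phi(u,y):=\sum_i\Phi_i(u_i,y_i),\qquad \Psi(d'):=\inf_u\Phi(u,Gu+d').$$

By (4) and strong convexity in $u$, for all $u'$ and $d'$,

$$\Phi(u',Gu'+d')\ge\Psi(d)+\langle(\lambda^*)^y,d'-d\rangle+\tfrac\nu2\|u'-u^*\|^2. \tag{19}$$

So $\Psi$ is a proper convex function with subgradient $(\lambda^*)^y$ at $d$. The boundary of its domain is null. By Alexandrov's theorem [21, Thm. 13.51], $\Psi$ has a second-order expansion at almost every interior point. The null set in (E3) consists of that boundary and the exceptional interior points. Hence, for some $c_1>0$ and all small $h$,

$$\Psi(d+h)\le\Psi(d)+\langle(\lambda^*)^y,h\rangle+c_1\|h\|^2. \tag{20}$$

Now let $u'_i$ be the $i$-th input block of $\pi_i$, and let $y_i'$ be the output part of $\pi_i$. Put $d':=y'-Gu'$ and $\epsilon_0:=\sum_i\Pi_i^{\mathsf T}\lambda_i$. By (18), the vectors $u'-\bar v$, $d'-d$, and $\epsilon_0$ are $O(\|\varepsilon\|)$.

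Each $\lambda_i^u$ is supported on block $i$, so $(\epsilon_0-G^{\mathsf T}\lambda^y,\lambda^y)\in\partial\Phi(u',y')$. For every $u$, it follows that

$$\Phi(u,Gu+d+h)\ge\Phi(u',y')+\langle\epsilon_0,u-u'\rangle+\langle\lambda^y,d+h-d'\rangle+\tfrac\nu2\|u-u'\|^2 .$$

Minimize over $u$ and apply (19) and (20). With $\xi:=(\lambda-\lambda^*)^y$, the result is

$$\langle\xi,\ h+d-d'\rangle+\tfrac\nu2\|u'-u^*\|^2\le c_1\|h\|^2+\frac{\|\epsilon_0\|^2}{2\nu}.$$

For $\zeta$ close to $\zeta^\infty$, we may take $h=\xi/(2c_1)$. Then

$$\frac{\|\xi\|^2}{4c_1}+\frac\nu2\|u'-u^*\|^2\le\|\xi\|\,\|d-d'\|+\frac{\|\epsilon_0\|^2}{2\nu},$$

so $\xi$ and $u'-u^*$ are $O(\|\varepsilon\|)$. Finally, $\sum_i(\lambda_i-\lambda_i^*)^u=\epsilon_0-G^{\mathsf T}\xi$, and the summands have disjoint supports. Thus $\lambda-\lambda^*=O(\|\varepsilon\|)$. ∎

**Theorem 4.4 (Control error bounds).** Let the hypotheses of Theorem 4.1 and one of (E1)–(E3) hold. For every initial condition, there are $c>0$ and $\rho\in(0,1)$ such that

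$$\|u^k-u^*\|+\|x^k-x^*\|+\max_i\|v_i^k-u^*\|\le c\rho^k\qquad\text{for all }k\ge0, \tag{21}$$

where $(u^*,x^*)$ is the limit in Theorem 4.1. Under (E1), $\rho$ can be chosen independently of the initial condition.

*Proof.* By Theorem 4.1, Lemma 4.3 applies to (9) for all large $k$. Under (E1), it applies for all $k\ge\ell+1$. Since $e^k$ is linear in $\chi^k$, we obtain

$$\operatorname{dist}(\zeta^k,\mathcal Z)=O(\|r^k\|+\|\chi^k\|).$$

Under (C3), the same bound holds for $\|u^j-u^*\|$ when $k-\ell-1\le j\le k$, because $u^k-u^j$ is a sum of components of $\chi^k$. In all cases, it therefore holds for $\|\varphi^k\|$ and $(Q^k)^{1/2}$.

Let $\underline V^k:=\min_{\zeta^*\in\mathcal Z}V^k(\zeta^*)$. For some $c_2>1$, these bounds and (15) give

$$\underline V^k\le c_2\big(\tfrac18\|r^k\|_P^2+c_0\|\chi^k\|^2\big)\le c_2\,(\underline V^k-\underline V^{k+1}).$$

Thus $\underline V^k=O(\rho^{2k})$ with $\rho^2:=1-1/c_2$. By the second inequality, $r^k$ and $\chi^k$ are $O(\rho^k)$. The claim follows from $\zeta^\infty-\zeta^k=\eta\sum_{j\ge k}r^j$ and the definition of $\tilde x^k$. ∎

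Compared with the error bound in [1, Thm. 4.4], estimate (21) has neither of the two residual terms. It also covers the plant state and holds from any initial condition.

**Remark 3 (Restricted strong convexity).** In [1], this property is assumed for $(u,y)\mapsto\sum_i\Phi_i(u,y)$, while the proof applies it to the steady-state objective. We therefore assume it for $f$. Joint strong convexity implies this assumption, but the joint restricted property does not. For example, the squared distance to a disc tangent to the line $y=Gu+Hq$ gives an $f$ with quartic growth at its minimizer. In such cases Theorem 4.1 still applies, but we claim no geometric rate. □

### C. Necessity of the first moment

We now show that (C1) is not an artifact of our design. Call a controller *linear proximal* if it has the following form.

- Its state is finite-dimensional, and $u^k$ is a linear function of that state.
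- At each step it evaluates each $\operatorname{prox}_{\alpha_i\Phi_i}$ once, in a fixed order. Each argument is a linear function of the state, of $y^k$, and of the earlier results in that step.
- Its next state is a linear function of the state, of $y^k$, and of the results.

The numbers $\alpha_i>0$ and all the linear maps are constant in time and independent of the costs. The controller may be centralized and of any order. This class is a closed-loop analogue of the frugal resolvent splittings of [19], and it contains F-DPS.

**Theorem 4.5 (Two moments are necessary).** Consider two plants satisfying Assumption 1, with the same input and output dimensions and the same matrices $R_i$. Let $G(z)$ and $\tilde G(z)$ be their transfer functions from $u$ to $y$, and suppose that the matrix $H$ of the first plant has full row rank.

Suppose that one linear proximal controller, with all states initially zero, drives $u^k$ to the optimizer on both plants, for every $q$ and all convex quadratic costs with strongly convex $f$. Then

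$$\tilde G(1)=G(1)\qquad\text{and}\qquad\tilde G'(1)=G'(1).$$

*Proof.* Fix an input coordinate $j$, an output coordinate $l$, and an agent $i$ that measures $[y]_l$. The proof has four steps.

*1) A family of costs.* Give all other agents zero cost. For $\beta>0$, $\sigma\in\mathbb R$, and $c\in\mathbb R^2$, let $\Phi_i:=\Phi_0+\psi\circ\Lambda$, where

$$\Phi_0(u,y_i):=\tfrac12\sum_{j'\ne j}[u]_{j'}^2,\qquad \Lambda(u,y_i):=\big([u]_j,\ [y-Gu]_l\big),$$

$$\psi(h):=\frac\beta2h_1^2-c_1h_1+\frac{(h_2+\sigma h_1-c_2)^2}{2\beta}.$$

For both plants, $f$ is strongly convex. With $\xi:=(h_1,s_2)$, the relation $s=\nabla\psi(h)$ is equivalent to

$$(s_1,-h_2)=M\xi-c,\qquad M:=\begin{bmatrix}\beta&\sigma\\ \sigma&-\beta\end{bmatrix}. \tag{22}$$

Let $\mathbf f_1,\mathbf f_2$ be the unit vectors of $\mathbb R^2$. For the first plant, $h_2=[Hq]_l$ at every steady state. Optimality then means $s_1=0$ and $[u]_{j'}=0$ for $j'\ne j$. Hence

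$$u^*=\mathbf e_j\mathbf f_1^{\mathsf T}M^{-1}\big(c-\mathbf f_2\mathbf e_l^{\mathsf T}Hq\big). \tag{23}$$

*2) The loop seen from the cost.* The result $\pi$ of evaluating $\operatorname{prox}_{\alpha_i\Phi_i}$ at a point $a$ satisfies

$$\pi=(I+\alpha_i\nabla^2\Phi_0)^{-1}(a-\alpha_i\Lambda^{\mathsf T}s),\qquad s=\nabla\psi(h),\qquad h=\Lambda\pi .$$

Regard $s$ as a free input. Connect the controller to the undisturbed first plant, and add a free signal $\gamma$ to $y$. This gives a linear time-invariant system that does not depend on $(\beta,\sigma,c)$.

Let $-T(z)$ be its transfer function from $s$ to $h$. Because $a$ depends only on past values of $s$,

$$T(\infty)=\alpha_i\Lambda(I+\alpha_i\nabla^2\Phi_0)^{-1}\Lambda^{\mathsf T}\succ0 .$$

In particular $T_{11}\not\equiv0$, so the equation for $h_1$ can be solved for $s_1$. In terms of $z$-transforms,

$$(s_1,-h_2)=-X\xi+Y\gamma,\qquad u=U\xi+Z\gamma, \tag{24}$$

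with real rational matrices $X,Y,U,Z$ that do not depend on $(\beta,\sigma,c)$.

The rational matrix $M+X$ is invertible. Otherwise, the equations $h=-Ts$ and $s=(\nabla^2\psi)h$ would have a nonzero rational solution, although $I+T(\infty)\nabla^2\psi$ is invertible. Put $F_M:=U(M+X)^{-1}$. The disturbance corresponds to $\gamma=H(z)\,q\,z/(z-1)$, so (22) and (24) give

$$u(z)=\frac z{z-1}\Big(F_M\,c+(F_MY+Z)H(z)\,q\Big).$$

By hypothesis, $u^k$ converges to (23) for all $c$ and $q$. Hence $F_M$ has no poles in $|z|>1$. Moreover, $H(z)$ has a right inverse that is continuous at $z=1$. The final value theorem therefore gives, as $z\to1$,

$$F_M\to\mathbf e_j\mathbf f_1^{\mathsf T}M^{-1},\qquad F_M\,(Y+\mathbf f_2\mathbf e_l^{\mathsf T})+Z\to0. \tag{25}$$

For two admissible matrices $M$ and $\bar M$, the identity $U=F_M(M+X)$ and (25) imply

$$(F_M-F_{\bar M})X=F_{\bar M}\bar M-F_MM\to0,\qquad (F_M-F_{\bar M})(Y+\mathbf f_2\mathbf e_l^{\mathsf T})\to0 .$$

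For $(\beta,\sigma)=(1,0),(1,1),(1,-1)$, the rows $\mathbf f_1^{\mathsf T}M^{-1}$ are $(1,0)$, $(\frac12,\frac12)$, $(\frac12,-\frac12)$. They are affinely independent. Thus the $j$-th rows of two differences $F_M-F_{\bar M}$ form a $2\times2$ matrix with an invertible limit. This determines the limits of $X$ and $Y$, and then those of $U$ and $Z$. All four matrices are therefore analytic at $1$, with

$$X(1)=0,\qquad Y(1)=-\mathbf f_2\mathbf e_l^{\mathsf T},\qquad U(1)=\mathbf e_j\mathbf f_1^{\mathsf T},\qquad Z(1)=0. \tag{26}$$

*3) Changing the plant.* The second plant with $q=0$ corresponds to $\gamma=\Delta(z)u$, where $\Delta(z):=\tilde G(z)-G(z)$. Then (24) becomes $(s_1,-h_2)=-\tilde X\xi$ and $u=\tilde U\xi$, with

$$\tilde U=(I-Z\Delta)^{-1}U,\qquad \tilde X=X-Y\Delta\tilde U .$$

By (26), $\tilde U(1)=U(1)$ and $\tilde X(1)=\Delta_{lj}(1)\,\mathbf f_2\mathbf f_1^{\mathsf T}$.

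Take $\beta=1$, $\sigma=0$, and $c=\mathbf f_2$. The matrix $M+\tilde X(1)$ is invertible and lower triangular, so the limit of $u^k$ is $0$. The objective for the second plant is

$$\tfrac12\|u\|^2+\tfrac12\big([\Delta(1)u]_l-1\big)^2 .$$

It is minimized at $0$ only if row $l$ of $\Delta(1)$ vanishes. Since $l$ was arbitrary, $\Delta(1)=0$. It follows that

$$\tilde X(1)=0,\qquad \tilde X'(1)=X'(1)+\Delta'_{lj}(1)\,\mathbf f_2\mathbf f_1^{\mathsf T}. \tag{27}$$

*4) The slow poles.* Write $X'(1)=[a_{rs}]$. Take $\beta=\sigma^2$ and $z=1+\sigma t$, and let $\sigma\to0$. By (26),

$$\sigma\,\mathbf e_j^{\mathsf T}F_M(1+\sigma t)\ \longrightarrow\ \mathbf f_1^{\mathsf T}\begin{bmatrix}ta_{11}&1+ta_{12}\\1+ta_{21}&ta_{22}\end{bmatrix}^{-1}=\frac{\big(ta_{22},\ -1-ta_{12}\big)}{\wp(t)}, \tag{28}$$

where

$$\wp(t):=(a_{11}a_{22}-a_{12}a_{21})\,t^2-(a_{12}+a_{21})\,t-1 .$$

The convergence is locally uniform away from the roots of $\wp$.

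The left side of (28) is analytic in $\operatorname{Re}t>0$ when $\sigma>0$, and in $\operatorname{Re}t<0$ when $\sigma<0$, because $|1+\sigma t|>1$ there. Both signs lead to the same limit. By the maximum principle, all poles of this limit lie on the imaginary axis. There are two cases.

- If $a_{22}\ne0$, every root of $\wp$ is a pole, since $\wp(0)\neq0$. The real polynomial $\wp$ is then constant or has a conjugate pair of imaginary roots. Hence $a_{21}=-a_{12}$.
- If $a_{22}=0$, the second entry of the limit equals $1/(1+ta_{21})$. Hence $a_{21}=0$.

In either case, $a_{21}$ is determined by $a_{12}$ and $a_{22}$. The same argument applies to $\tilde X'(1)$. By (27), the two matrices have the same entries $a_{12}$ and $a_{22}$, so their entries $a_{21}$ agree. Therefore $\Delta'_{lj}(1)=0$ for all $l$ and $j$. ∎

**Corollary 4.6 (Characterization).** Consider a family of plants satisfying Assumption 1, with common input blocks and matrices $R_i$, with $H$ of full row rank, and with $\sup\tau<\infty$. The following are equivalent.

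1. One linear proximal controller drives $u^k$ to an optimizer for every plant in the family and for all costs and disturbances satisfying Assumption 3.
2. All plants in the family have the same $G(1)$ and the same $G'(1)$.

When these hold, the controller can be chosen distributed over any connected graph.

*Proof.* Theorem 4.5 shows that the first statement implies the second. For the converse, apply Theorem 4.1 under (C1), with any $\eta\in(0,1]$ such that $\eta\sup\tau\le1/5$. ∎

## V. An Analytical Example

The following example shows how (C1) can fail. Take $N=1$, $\ell=0$, and the plant

$$x^{k+1}=u^k+q,\qquad y^k=x^k-u^k .$$

Here $G=0$, $G'=-1$, $H=1$, and $\tau=0$. Let $\Phi_1$ be the indicator function of the line $y=\sigma u$, with $\sigma\ne0$. The optimizer is $u^*=q/\sigma$.

Multipliers of the form $\lambda^k=\varrho^k(-\sigma,1)$ keep this form under (6), and $\hat d^k=q+K(u^k-u^{k-1})$ for $k\geq1$. The closed loop reduces to

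$$\varrho^{k+1}-\varrho^k=\eta\,\frac{\hat d^k-\sigma u^k}{1+\sigma^2},\qquad u^{k+1}-u^k=\frac\sigma{12}\big(\eta\varrho^k+2(\varrho^{k+1}-\varrho^k)\big).$$

Its characteristic equation is

$$12(1+\sigma^2)(z-1)^2+\eta\sigma\,(\eta+2z-2)\big(\sigma-K(1-z^{-1})\big)=0 .$$

If $K=0$, the two roots are complex conjugates with

$$|z|^2=1-\frac{\eta(2-\eta)\sigma^2}{12(1+\sigma^2)} .$$

The loop is stable for every $\sigma\neq0$ and every $\eta\in(0,1]$, in agreement with Theorem 4.1.

If $K\ne0$, substitute $z=1+\sigma t$, divide by $\sigma^2$, and let $\sigma\to0$. The limit equation is $12t^2-\eta^2Kt+\eta^2=0$. It has a root whose real part has the sign of $K$. By Hurwitz's theorem, the loop is unstable for all small $\sigma$ with $\sigma K>0$. So for any mismatch and any stepsize, some linear equality constraint destabilizes the loop.

## VI. Conclusions

For stable linear plants with constant disturbances, a time-invariant distributed controller can reach the exact optimum from local measurements, for all closed convex costs that admit multipliers. Given the gain and the first moment of the plant, its stepsize is independent of the costs and of the graph. Convergence is geometric under each of (E1)–(E3). When $H$ has full row rank, no cost-independent linear proximal controller can do without either of the two moments.

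Three limitations remain. We have not optimized the convergence rate, which does depend on the costs and the graph. The converse does not cover time-varying or nonlinear controllers, or those that evaluate a proximal map several times per step. Nonlinear plants are not treated.
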